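# A Characterization of Consistent Solution Concepts

Claude

*Autonomous unpublished manuscript*

**Abstract**

A solution concept for multicriteria combinatorial optimization is consistent if an optimal solution stays optimal when some objectives are frozen at the values it attains. This is one half of Ehrgott's reduction property. Unlike the full property, it holds for Pareto optimality and many other set-valued concepts. We characterize the consistent concepts that choose a nonempty subset from every nonempty finite set of objective vectors, with any number of criteria. No underlying order, continuity or independence of irrelevant alternatives is assumed. Each such concept contains, in all problems at once, the minimizers of one additive function $\sum_q u_q(f_q)$ with values in an ordered field. The proof constructs a problem in which every feasible solution commits the decision maker to an additive rule. We then determine solutions that consistent concepts cannot exclude. In particular, a consistent concept that treats the criteria symmetrically and minimizes the worst objective accepts all lexicographic max-ordering solutions.

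**Keywords:** Multiple Criteria, Combinatorial Optimization, Reduction Property, Consistency, Scalarization, Lexicographic Max-Ordering

**AMS subject classification:** 90C29, 90C27, 90B50, 91B14

## 1 Introduction

A multicriteria combinatorial optimization problem consists of a finite set $\mathcal F$ of feasible solutions, such as the paths or spanning trees of a graph, and objectives $f=(f_1,\dots,f_Q)$ to be minimized. A solution concept is a rule declaring which vectors of $f(\mathcal F)$ are optimal.

Suppose that a decision maker picks an optimal solution, turns some objectives into constraints at the values attained, and reconsiders the others. The reduction property of Ehrgott [3] makes two demands on this reduced problem: the solution picked must still be optimal, and no new optimal solutions may appear. We call the first demand *consistency*. The following list shows that it is much less restrictive than the two together.

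**Lex-MO optimality** Let $\Theta(y)$ be the vector $y$ sorted in nonincreasing order. The lexicographic max-ordering (Lex-MO) solutions are those for which $\Theta(f(F))$ is lexicographically smallest. This concept meets both demands, as do lexicographic optimization and minimization of the sum [3].

**Pareto optimality** A solution that is dominated in a reduced problem is dominated in the original one, so this concept is consistent. It fails the second demand.

**Extremal Pareto optimality** Here one accepts every solution that minimizes some weighted sum with positive weights. Restricting the weights to the remaining objectives shows consistency.

**Optimality within a tolerance** One may accept the Pareto solutions whose sum exceeds the minimum by at most a fixed amount. This is consistent, too.

**Max-ordering optimality** Minimizing the worst objective is not consistent, because nothing is required of the other objectives. It does have a consistent refinement, namely Lex-MO.

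Every concept in this list contains one with the full reduction property. For Pareto and max-ordering optimality this is the content of Propositions 1 and 4 of [3]. But a consistent concept need not come from a formula, or even from pairwise comparisons. Its verdicts may depend on ideal and nadir points or on any other feature of the whole set $f(\mathcal F)$. It is therefore natural to ask which requirements on optimal solutions can be met consistently at all.

We answer this question for concepts defined on all finite sets of objective vectors, with arbitrarily many criteria. A requirement can be met consistently if and only if it can be met by minimizing an additive function with values in an ordered field. This also yields a description of all consistent concepts.

Section 2 contains the definitions and a discussion of earlier work. In Section 3 we construct a universal problem, from which the characterization is derived in Section 4. Section 5 identifies the solutions that must be accepted under regularity, invariance or continuity assumptions, and Section 6 draws conclusions.

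## 2 Consistent Solution Concepts

Fix a nonempty set $A\subseteq\mathbb R$ of objective values, and write $[n]=\{1,\dots,n\}$. A *problem* is a nonempty finite set $Y\subseteq A^Q$, where $Q\ge1$ is arbitrary. Each such set arises as $f(\mathcal F)$, for instance for the spanning trees of a graph consisting of parallel edges.

An objective can be frozen by an equation, as in [3], or by an upper bound, as in the $\varepsilon$-constraint method. We treat both variants together. The symbol $\sqsubseteq$ denotes either $=$ throughout or $\le$ throughout, and it is applied to vectors componentwise. For $K\subseteq[Q]$, the vector $y_K$ lists the entries $y_q$, $q\in K$, by increasing index.

**Definition 1** *A solution concept $C$ assigns to every problem $Y$ a nonempty set $C(Y)\subseteq Y$. We write $C'\subseteq C$, and call $C'$ a refinement of $C$, if $C'(Y)\subseteq C(Y)$ for all $Y$. The concept $C$ is*

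1. ***normalized*** *if $C(Y)=\{\min Y\}$ whenever $Q=1$,*
2. ***anonymous*** *if $C(\sigma Y)=\sigma C(Y)$ for all permutations $\sigma$ of the criteria,*
3. ***regular*** *if every element of $C(Y)$ minimizes $\max_q y_q$ over $Y$.*

This includes the concepts of [3], which select minimal elements with respect to a partial order. Note that the criteria carry no labels other than their position.

**Definition 2** *For $y\in Y\subseteq A^Q$ and $\emptyset\ne K\subseteq[Q]$, the reduced problem is*
$$Y^{y,K}=\{z_K : z\in Y,\ z_q\sqsubseteq y_q\text{ for all }q\notin K\}.$$
*A concept $C$ is **consistent** if $y\in C(Y)$ always implies $y_K\in C(Y^{y,K})$. It has the **reduction property** if $y\in C(Y)$ always implies*
$$C(Y^{y,K})=\{z_K : z\in C(Y),\ z_q=y_q\text{ for all }q\notin K\}.\tag{1}$$

Consistency is the inclusion $\supseteq$ in (1). We say that the pair $(Y,y)$ **occurs** in $(Z,z)$ if $Y=Z^{z,K}$ and $y=z_K$ for some $K$. Two successive reductions amount to a single one, so this relation is transitive. A concept is consistent exactly when optimality passes from each pair to all pairs occurring in it.

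**Example 1** *Let $Y=\{(1,4,2),(4,1,2),(3,1,1)\}$. The first and third vectors are Pareto optimal. Fixing the last objective at the value $2$ by an equation leaves $\{(1,4),(4,1)\}$. The first vector remains Pareto optimal, but the second has become so. Hence (1) fails for Pareto optimality.*

Apart from [3], the closest earlier work is in bargaining theory. Lensberg [6] proved that a single-valued, Pareto optimal, continuous and consistent solution on convex problems maximizes an additively separable function. In [7] he characterized the Nash solution by consistency together with efficiency, symmetry and scale invariance. Serrano and Shimomura [13] studied a particular set-valued consistent solution, and Thomson [14] studied consistent enlargements and refinements of a given solution. For finite problems, Peters and Vermeulen [11] classified the weakly efficient, scale covariant set-valued solutions under independence of irrelevant alternatives. Pivato [12] represented separable orders by sums in ordered groups.

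The representation theorems among these results start from single-valuedness, from independence of irrelevant alternatives, or from a given order. We have none of these at our disposal. On the other hand, we use nonconvex problems and unlabelled criteria, so our results do not contain Lensberg's.

We now define the additive functions we need. A map $g$ from a subset of $A$ to an ordered field is *monotone* if $g(a)<g(b)$ whenever $a\sqsubseteq b$ and $a\neq b$. For equality constraints this is no restriction. Given maps $u_1,u_2,\dots$ and an index set $I=\{i_1<\dots<i_Q\}$, put
$$u_I(y)=\sum_{q=1}^Q u_{i_q}(y_q).$$

**Definition 3** *An **additive scalarization** is a sequence $u=(u_1,u_2,\dots)$ of monotone maps from $A$ to an ordered field such that, for all $y,y'\in A^Q$, the sign of $u_I(y)-u_I(y')$ is the same for all $I$ of size $Q$. The set of minimizers of $u_{[Q]}$ over $Y$ is denoted by $C_u(Y)$. We call $u$ **strict** if every $u_I$ is injective, and **symmetric** if all $u_i$ coincide.*

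**Example 2** *Let $\omega$ be a positive infinite element of an ultrapower of $\mathbb R$. Table 1 lists some additive scalarizations. Lex-min is the optimistic counterpart of Lex-MO: the vector sorted in nondecreasing order is minimized lexicographically.*

| Concept | $u_i(a)$ |
|---|---|
| Sum | $a$ |
| Lexicographic | $\omega^{-i}a$ |
| Lexicographic, ranking reversed | $\omega^{i}a$ |
| Lex-MO | $\omega^{a}$ |
| Lex-min | $-\omega^{-a}$ |

Table 1: Additive Scalarizations

**Proposition 1** *For every additive scalarization $u$, the concept $C_u$ has the reduction property.*

**Proof:**
Let $y\in C_u(Y)$ and $L=[Q]\setminus K$. For $z\in Y$ with $z_L\sqsubseteq y_L$ we have
$$u_K(z_K)-u_K(y_K)\ \ge\ u_L(y_L)-u_L(z_L)\ \ge\ 0 .$$
The first inequality is tight exactly if $z\in C_u(Y)$, and the second exactly if $z_L=y_L$. Since $u_K$ and $u_{[|K|]}$ have the same minimizers, (1) follows. □

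## 3 A Universal Problem

We know nothing about the choices of a concept except that it must choose something. We therefore look for a problem in which every choice has strong consequences. Two lemmas prepare the construction.

The first provides a finite set in which each point can move in all prescribed directions from some half-space. Polytopes adapted to finitely many directions play a related role in bootstrap percolation [2].

**Lemma 1** *Let $\Lambda$ be a finitely generated torsion-free abelian group and let $D\subseteq\Lambda$ be finite. There is a nonempty finite set $P\subseteq\Lambda$ with the following property. For each $x\in P$ there is an injective homomorphism $\ell:\Lambda\to\mathbb R$ such that $x+d\in P$ for all $d\in D$ with $\ell(d)\ge0$.*

**Proof:**
Identify $\Lambda$ with $\mathbb Z^s$. Let $\Pi\subseteq\mathbb R^s$ be the Minkowski sum of the segments $[0,d]$, $d\in D$, and put $P=\mathbb Z^s\cap(s+1)\Pi$. This set is finite and contains $0$.

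By Carathéodory's theorem, any $x\in P$ can be written as $\sum_{i=0}^s\mu_i\pi_i$ with vertices $\pi_i$ of $\Pi$, $\mu_i\ge0$ and $\sum_i\mu_i=s+1$. We may assume $\mu_0\ge1$. The linear functions whose unique minimizer over $\Pi$ is $\pi_0$ form a nonempty open set. Choose one of them, $\ell$, with rationally independent coefficients. It is injective on $\mathbb Z^s$.

Minimizing $\ell$ over each segment shows that $\pi_0$ is the sum of those $d\in D$ with $\ell(d)<0$. Hence $\pi_0+d\in\Pi$ for all $d\in D$ with $\ell(d)\ge0$. For such $d$, convexity gives
$$x+d=(\pi_0+d)+(\mu_0-1)\pi_0+\sum_{i\ge1}\mu_i\pi_i\in(s+1)\Pi .$$
□

A concept may accept a vector in one problem and reject it in a subset of that problem. So it is not enough to find reduced problems that contain a given problem. They have to equal it. The second lemma achieves this, and it takes the place of independence of irrelevant alternatives.

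Its proof uses a random structure with an extension property, an idea going back to Erdős [4]. We need the local lemma [5]: if each of finitely many events has probability at most $\rho$ and is mutually independent of all but at most $d\geq 1$ of the others, and if $4\rho d\le1$, then with positive probability none of them happens.

**Lemma 2** *For every problem $W$ there is a problem $Z$ with the following property. For each $z\in Z$ there is a $\sqsubseteq$-minimal element $w$ of $W$ such that $(S,w)$ occurs in $(Z,z)$ for every $S$ with $w\in S\subseteq W$.*

**Proof:**
Let $r=|W|$. For $r=1$ take $Z=W$, so assume $r\ge2$. Let $W_0$ be the set of $\sqsubseteq$-minimal elements of $W$, and let $m$ be large. We regard $z=(z^1,\dots,z^m)\in W^m$ as an objective vector made of $m$ consecutive blocks. Let $\Omega$ be the set of those $z\in W^m$ with at most one block outside $W_0$.

For each $z\in\Omega$ fix an index $p$ such that $z^j\in W_0$ for all $j\ne p$. Fix also $w\in W_0$ such that $J=\{j\ne p: z^j=w\}$ has at least $(m-1)/r$ elements. For $j\in J$ put
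$$N_j=\{x\in\Omega : x^j\ne w,\ x^i\sqsubseteq z^i\text{ for all }i\ne j\}.$$
All these objects depend on $z$.

By minimality, each $x\in N_j$ agrees with $z$ outside the blocks $j$ and $p$. Hence $|N_j|\le r^2$, and the sets $N_j$, $j\in J$, are pairwise disjoint. Moreover,
$$\{x^j:x\in N_j\}=W\setminus\{w\}.\tag{2}$$
Indeed, we may replace $z^j$ by any other element of $W$, and $z^p$ by an element of $W_0$ that is $\sqsubseteq z^p$. The result lies in $N_j$.

Now include each element of $\Omega$ in $Z$ independently with probability $1/2$. For $z\in\Omega$ and $w\in S\subseteq W$, let $E(z,S)$ be the event that no $j\in J$ satisfies
$$Z\cap N_j=\{x\in N_j:x^j\in S\}.\tag{3}$$
Since the $N_j$ are disjoint, this event has probability at most
$$\rho=\bigl(1-2^{-r^2}\bigr)^{(m-1)/r}.$$
It is determined by the random decisions for vectors that differ from $z$ in at most two blocks. It is thus mutually independent of all events $E(z',S')$ for which $z'$ differs from $z$ in more than four blocks. At most $d=2^r(mr)^4$ events remain. For large $m$ we have $4\rho d\le1$, so we can fix $Z$ such that none of the events happens.

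Taking $S=W$ in (3) and using (2) shows that $Z\ne\emptyset$. Let $z\in Z$ and $w\in S\subseteq W$, choose $j$ satisfying (3), and let $K$ be the set of criteria in block $j$. Then $z_K=w$, and by (2)
$$Z^{z,K}=\{w\}\cup\{x^j:x\in Z\cap N_j\}=S .$$
□

Forcing a choice by embedding a problem as a reduction of a larger one is a familiar device, see Norde et al. [10] for strategic games. In the next theorem no particular choice is forced. Instead, every choice entails a whole additive rule.

**Theorem 1** *Let $B\subseteq A$ be finite and nonempty, and let $n\ge1$. There is a problem $Z$ such that for every $z\in Z$ there are monotone maps $v_1,\dots,v_n:B\to\mathbb R$ with the following properties.*

1. *For each nonempty $I\subseteq[n]$ the function $v_I$ is injective on $B^{|I|}$. If $y$ minimizes $v_I$ over $Y\subseteq B^{|I|}$, then $(Y,y)$ occurs in $(Z,z)$.*
2. *For $Q\le n$ the sum $\sum_q v_1(y_q)$ determines $y\in B^Q$ up to a permutation. If $y$ minimizes this sum over $Y\subseteq B^Q$, then $(\sigma Y,\sigma y)$ occurs in $(Z,z)$ for some permutation $\sigma$.*

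**Proof:**
Let $\Lambda$ be the group of integer matrices $x=(x_{ib})_{i\in[n],\,b\in B}$ whose row sums are zero. Let $D$ consist of those with all entries in $[-n,n]$, and take $P$ from Lemma 1. Choose a positive integer $M$ with $M+x_{ib}\ge n$ for all $x\in P$ and all $i,b$.

Cut each vector $w\in B^{nM|B|}$ into $n$ consecutive segments of length $M|B|$. Define $h(w)\in\Lambda$ by
$$h(w)_{ib}=(\text{number of entries equal to }b\text{ in segment }i)-M .$$
The set $W=h^{-1}(P)$ is a problem. In each of its elements, every value of $B$ appears at least $n$ times in every segment. Let $Z$ be the problem that Lemma 2 associates with $W$.

Given $z\in Z$, take $w$ from Lemma 2, and take $\ell$ from Lemma 1 for the point $h(w)$. Write $\ell(x)=\sum_{i,b}v_i(b)x_{ib}$ with real coefficients $v_i(b)$. If $w'\in B^{nM|B|}$ differs from $w$ in at most $n$ positions, then $h(w')-h(w)\in D$, and therefore
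$$\ell(h(w'))\ge\ell(h(w))\ \Longrightarrow\ w'\in W.\tag{4}$$

Suppose that $a\sqsubseteq b$, $a\ne b$ and $v_i(a)\ge v_i(b)$. By (4), replacing one entry $b$ in segment $i$ of $w$ by $a$ gives an element of $W$. This contradicts the minimality of $w$. So the $v_i$ are monotone.

Let $I=\{i_1<\dots<i_Q\}$ and $y\in B^Q$. For each $q$ choose a position in segment $i_q$ at which $w$ has the entry $y_q$, and let $K$ be the set of these positions. For $y'\in B^Q$, let $w[y']$ arise from $w$ by writing $y'$ into them. Then
$$\ell(h(w[y']))-\ell(h(w))=v_I(y')-v_I(y).$$
If $y'\ne y$, then $h(w[y'])\neq h(w)$, and this difference is nonzero. Since $y$ was arbitrary, $v_I$ is injective.

If $y$ minimizes $v_I$ over $Y$, then (4) shows that $S=\{w[y']:y'\in Y\}$ is a subset of $W$. It contains $w$, so $(S,w)$ occurs in $(Z,z)$. As $S^{w,K}=Y$ and $w_K=y$, the first assertion follows by transitivity.

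For the second assertion choose $Q$ distinct positions in the first segment at which $w$ has the entries $y_1,\dots,y_Q$. The displayed difference becomes $\sum_q(v_1(y'_q)-v_1(y_q))$, and $h(w[y'])=h(w)$ holds only if $y'$ is a permutation of $y$. The same argument applies. The chosen positions need not be in increasing order, which accounts for $\sigma$. □

## 4 Characterization of Consistent Solution Concepts

It remains to pass from finite sets of values and criteria to one scalarization for all problems. We say that monotone maps $v_1,\dots,v_n:B\to\mathbb R$ **fit** a concept $C$ if, for every nonempty $I\subseteq[n]$, the function $v_I$ is injective on $B^{|I|}$ and its minimizer over any problem $Y\subseteq B^{|I|}$ lies in $C(Y)$. The next lemma uses Ramsey's theorem to make orders homogeneous, in the manner of canonical ordering theorems such as [9].

**Lemma 3** *Suppose that for every nonempty finite $B\subseteq A$ and every $n$ there are maps $v_1,\dots,v_n$ on $B$ that fit $C$. Then $C_u\subseteq C$ for a strict additive scalarization $u$. If $A$ is an additive group and the $v_i$ are always restrictions of homomorphisms on the subgroup generated by $B$, then the $u_i$ can be chosen to be homomorphisms.*

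**Proof:**
Fix $B$ and $k$, and take fitting maps for a large $n$. Colour each $I\subseteq[n]$ with $1\le|I|\le k$ by the linear order that $v_I$ induces on $B^{|I|}$. The number of colours does not depend on $n$. Ramsey's theorem, applied successively to the sizes $1,\dots,k$, gives $k$ indices among which the colour of $I$ depends only on $|I|$. Denote the corresponding maps, in their order, by $v^{B,k}_1,\dots,v^{B,k}_k$. They still fit $C$. Put $v_i^{B,k}(a)=0$ if $i>k$ or $a\notin B$.

Let $T$ be the set of all pairs $(B,k)$. Choose an ultrafilter $\mathcal U$ on $T$ containing all sets $\{(B,k):B\supseteq B_0,\ k\ge k_0\}$. In the ordered field $\mathbb R^T/\mathcal U$, let $u_i(a)$ be the class of the family $(v_i^{B,k}(a))$.

A finite system of linear equations and inequalities with integer coefficients holds for the $u_i(a)$ exactly if it holds for the $v_i^{B,k}(a)$ on a set belonging to $\mathcal U$. Thus the $u_i$ are monotone, and for $y\ne y'$ the sign of $u_I(y)-u_I(y')$ is nonzero and independent of $I$. The statement on homomorphisms follows in the same way.

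Finally, if $y\in C_u(Y)$, then $y$ minimizes $v^{B,k}_{[Q]}$ over $Y$ for some $(B,k)$ with $Y\subseteq B^Q$ and $Q\le k$. Hence $y\in C(Y)$. □

We can now prove our main result.

**Theorem 2** *Let $C$ be a consistent solution concept.*

1. *There is a strict additive scalarization $u$ with $C_u\subseteq C$.*
2. *If $C$ is anonymous, there is also a symmetric additive scalarization $u$ with $C_u\subseteq C$, under which two vectors tie only if they are permutations of each other.*

*If $C$ is normalized, or if $\sqsubseteq$ is $\le$, then the $u_i$ are strictly increasing in both cases.*

**Proof:**
Given $B$ and $n$, take $Z$ from Theorem 1 and choose any $z\in C(Z)$. By consistency, $y\in C(Y)$ for every pair $(Y,y)$ occurring in $(Z,z)$. So the maps $v_1,\dots,v_n$ belonging to $z$ fit $C$, and Lemma 3 gives the first assertion.

Let $C$ be anonymous. By the second part of Theorem 1, $C(Y)$ contains every minimizer of $\sum_q v_1(y_q)$ whenever $Y\subseteq B^Q$ and $Q\le n$. Form the ultrapower as in Lemma 3, using for each $(B,n)$ this map $v_1$ in all positions. This gives the second assertion.

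If $C$ is normalized and $a<b$, then $C_u(\{a,b\})=\{a\}$, so $u_i(a)<u_i(b)$ for all $i$. If $\sqsubseteq$ is $\le$, this inequality is just monotonicity. □

**Corollary 1**

1. *A solution concept $C$ is consistent if and only if there are a strict additive scalarization $u$ and a family $\mathcal R$ of pairs $(Y,y)$ with $y\in Y\setminus C_u(Y)$ such that, for all $Z$,*
$$C(Z)=\{z\in Z:\text{no member of }\mathcal R\text{ occurs in }(Z,z)\}.\tag{5}$$
2. *An arbitrary solution concept has a consistent refinement if and only if it contains some $C_u$. It then has a single-valued refinement with the full reduction property.*
3. *Finitely many pairs $(Y_s,y^s)$ can all be rejected by one normalized, anonymous and consistent concept if and only if there is a strictly increasing $v:\mathbb R\to\mathbb R$ such that no $y^s$ minimizes $\sum_q v(y_q)$ over $Y_s$.*

**Proof:**
If $C$ is consistent, take $u$ from Theorem 2 and let $\mathcal R$ consist of all pairs with $y\in Y\setminus C(Y)$. Then (5) holds, since every pair occurs in itself. Conversely, the set in (5) contains $C_u(Z)$ by Proposition 1, and it defines a consistent concept by transitivity.

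The second assertion follows from Theorem 2 and Proposition 1.

For the third, suppose that such a concept exists. Choose $B$ and $n$ large enough for all $Y_s$, and take $v_1$ from the proof of Theorem 2. No $y^s$ minimizes $\sum_q v_1(y_q)$ over $Y_s$. By normalization $v_1$ is strictly increasing, so it has a strictly increasing extension to $\mathbb R$. The converse follows from Proposition 1. □

By (5), every consistent concept is a kind of local optimality for an additive function. A solution is discarded when one of its reduced problems shows an improvement of a type listed in $\mathcal R$. The function and the list are the only things to be chosen.

Two examples show the limits of Theorem 2. In both we take $A=\{0,1,2,\dots\}$.

**Example 3** *The other half of the reduction property does not suffice. Let $C$ be normalized. For $Q\ge2$ let $C(Y)=Y$, except on the three two-element subsets of $\{(1,3),(2,2),(3,1)\}$, where $C$ chooses single vectors in a cyclic way. For equality constraints the inclusion $\subseteq$ in (1) holds, because no two of these vectors agree in a coordinate. Because of the cycle, $C$ contains no $C_u$.*

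**Example 4** *The number of criteria must be unbounded, even to obtain the conclusion for two criteria. Given $N\ge2$, let $s>\binom N2$ and $w_j=(j,s-j)$ for $j=0,\dots,s$. Let $S_j$ consist of all these vectors except $w_{j+1}$, with indices modulo $s+1$. For problems $Z$ with at most $N$ criteria, let $C(Z)$ be the set of minimizers $z$ of the sum for which no $(S_j,w_j)$ occurs in $(Z,z)$.*

*To see that $C(Z)\neq\emptyset$, fix a pair $K$ of criteria and group the minimizers of the sum by their entries outside $K$. If $z$ is excluded through $K$, its group projects bijectively onto the relevant $S_j$. This group has $s$ members and determines $j$, so $z$ is its only member excluded through $K$. In total, at most a fraction $\binom N2/s<1$ of the minimizers is excluded.*

*Thus $C$ is normalized and consistent for up to $N$ criteria. But any function attains its minimum over $\{w_0,\dots,w_s\}$ at some $w_j$. This vector is also a minimizer over $S_j$, where $C$ rejects it.*

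## 5 Lex-MO and Other Unavoidable Solutions

For separable social welfare orders, invariance assumptions are known to single out lexicographic rules and the sum, see d'Aspremont and Gevers [1]. We now obtain results of this kind for set-valued concepts with no order behind them.

Call $C$ **ordinal** if $C(\varphi Y)=\varphi C(Y)$ whenever $\varphi$ is a strictly increasing map from the set of entries appearing in $Y$ into $A$, applied to all criteria alike.

**Theorem 3** *Let $C$ be consistent and anonymous.*

1. *If $C$ is regular, then $C$ contains all Lex-MO solutions of all problems.*
2. *If $\mathbb N\subseteq A$ and $C$ is normalized and ordinal, then $C$ contains all Lex-MO solutions of all problems, or all Lex-min solutions of all problems.*

**Proof:**
Regularity implies normalization. In both cases Theorem 2 therefore gives a symmetric scalarization inside $C$, defined by one strictly increasing map $u$.

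Suppose that on some set of values
$$u(c)-u(a)>Q\,\bigl(u(b)-u(a)\bigr)\quad\text{for all }a\le b<c.\tag{6}$$
We claim that $C_u$ is Lex-MO for problems with $Q$ criteria and values in this set. Let $\Theta(y)<_{lex}\Theta(y')$. Delete the common initial part of these two vectors, leaving $Q'\le Q$ entries in each. Let $b<c$ be the two leading entries, and let $a$ be the smallest entry of both vectors. The remaining sum for $y$ is at most $Q'u(b)$. That for $y'$ is at least $u(c)+(Q'-1)u(a)$, which is larger by (6). This proves the claim.

If $C$ is regular, it rejects $(c,a,\dots,a)$ in the problem consisting of this vector and $(b,\dots,b)$. So does $C_u$. This is (6), and the first assertion follows.

For the second assertion, colour each triple $a<b<c$ in $\mathbb N$ according to whether $u(c)-u(b)\ge u(b)-u(a)$. By Ramsey's theorem there is an infinite sequence $a_1<a_2<\dots$ all of whose triples have the same colour. Given $Y\subseteq A^Q$, choose $L$ with $2^L>Q$. Since $C$, Lex-MO and Lex-min are ordinal, we may assume that all entries of $Y$ lie in $\{a_L,a_{2L},\dots\}$.

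Suppose that the inequality holds for all triples. For members $a<b$ of the sequence, each step upwards from $b$ at least doubles $u(\cdot)-u(a)$. Hence (6) holds on $\{a_L,a_{2L},\dots\}$, the case $a=b$ being trivial. So $C(Y)$ contains the Lex-MO solutions.

Otherwise, for members $b<c$, each step downwards from $b$ at least doubles $u(c)-u(\cdot)$. This gives $u(c)-u(a)>Q(u(c)-u(b))$ for $a<b\le c$ in $\{a_L,a_{2L},\dots\}$. The mirror image of the claim shows that $C(Y)$ contains the Lex-min solutions. The colour does not depend on $Y$. □

Thus Lex-MO is the smallest concept that is consistent, anonymous and regular. Under the assumptions of the second part, a single verdict can replace regularity: it suffices that $(1,4)$ be rejected in the problem $\{(1,4),(2,3)\}$.

Anonymity is needed in the first part, and it has to be read into Theorem 1 of [3] as well. Applying Lex-MO to $(y_q+q\varepsilon)_q$ for sufficiently small $\varepsilon>0$ gives a regular concept with the reduction property that prefers $(5,3)$ to $(1,5)$.

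The next assumption is natural for spanning trees or assignments, where adding a constant to all weights of one criterion merely shifts that objective.

**Theorem 4** *Let $A=\mathbb Z$ or $A=\mathbb R$. Let $C$ be consistent and normalized, with $C(Y+t)=C(Y)+t$ for all $t\in A^Q$. Then at least one of the following holds.*

1. *$C(Y)$ always contains the lexicographic minimum of $Y$.*
2. *$C(Y)$ always contains the lexicographic minimum for the reversed ranking.*
3. *$C(Y)$ always contains a minimizer of $\sum_q y_q$.*

**Proof:**
Given $B$ and $n$, let $G$ be the group generated by $B$. Apply Lemma 1 to $\Lambda=G^n$ and $D=(B-B)^n$, and regard $P\subseteq A^n$ as a problem. By Lemma 2 and consistency there is $w\in P$ with $w\in C(S)$ whenever $w\in S\subseteq P$. Let $\ell(x)=\sum_i v_i(x_i)$ be the injective homomorphism belonging to $w$. Every $v_I$ is injective.

Let $y$ minimize $v_I$ over $Y\subseteq B^{|I|}$. Adding the vectors $y'-y$, $y'\in Y$, to $w$ in the positions $I$ produces a set $S\subseteq P$ containing $w$. Consistency gives $w_I\in C(Y-y+w_I)$, and hence $y\in C(Y)$. For $|I|=1$, normalization now shows that each $v_i$ is strictly increasing on $B$. So these maps fit $C$. By Lemma 3 and normalization, $C_u\subseteq C$ for a strict scalarization consisting of strictly increasing homomorphisms.

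For an element $x$ of an ordered field with $|x|$ bounded by an integer, let $\operatorname{st}(x)=\sup\{r\in\mathbb Q:r\le x\}$ be its standard part. This map respects sums, products and weak inequalities. For larger positive $x$ put $\operatorname{st}(x)=\infty$.

Let $\lambda_i=u_i(1)>0$. Comparing integer multiples of $a$ with integers shows that $\operatorname{st}(u_i(a)/\lambda_i)=a$. For positive integers $k,l$, Definition 3 applied to $(0,l)$ and $(k,0)$ shows that $l\lambda_j-k\lambda_i$ has the same sign for all $i<j$. Hence $\rho=\operatorname{st}(\lambda_j/\lambda_i)$ is the same for all $i<j$. From
$$\lambda_3/\lambda_1=(\lambda_3/\lambda_2)(\lambda_2/\lambda_1)$$
we obtain $\rho\in\{0,1,\infty\}$.

Let $y\ne y'$ and $\delta=u_{[Q]}(y)-u_{[Q]}(y')$. If $\rho=0$, then $\operatorname{st}(\delta/\lambda_q)=y_q-y'_q$ for the first index $q$ at which the vectors differ. If $\rho=\infty$, the same holds for the last such index. If $\rho=1$, then $\operatorname{st}(\delta/\lambda_1)=\sum_q(y_q-y'_q)$. These three cases give the three alternatives. □

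**Corollary 2** *Let $C$ be as in Theorem 4.*

1. *If $A=\mathbb R$ and $C$ also commutes with multiplying each objective by its own positive constant, then one of the two lexicographic alternatives holds.*
2. *If $A=\mathbb Z$, then one of the six weight formulas*
$$\lambda_q=H^q,\qquad H^{Q+1-q},\qquad H^{Q+1}\pm H^q,\qquad H^{Q+1}\pm H^{Q+1-q}$$
*has the property that the minimizer of $\sum_q\lambda_qy_q$ lies in $C(Y)$ for every $Y$. Here $H\ge2$ is any integer exceeding all differences $|y_q-y'_q|$ with $y,y'\in Y$.*

**Proof:**
After a suitable rescaling, the lexicographic minimum of $Y$ is the only minimizer of the sum. So under the assumption of the first assertion, the third alternative implies the first.

For $A=\mathbb Z$, order the monomials $\prod_i x_i^{a_i}$ by $\sum_i u_i(a_i)$, with $u$ from the preceding proof. This is a term order preserved by all increasing renumberings of the variables. Lindner [8, Theorem 4.28] proved that there are exactly six such term orders. They are the lexicographic, degree lexicographic and degree reverse lexicographic orders, each for the two directions of the indices. On $Y$ these orders are induced by the stated weights. □

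For sum objectives with integer weights, a $C$-optimal solution can therefore be found by solving one single-objective problem with weights of polynomial length. This holds however complicated the definition of $C$ may be.

Our last result is a set-valued counterpart of Lensberg's theorem for nonconvex problems. Let $A=\mathbb R$ and let $C$ be defined on all nonempty compact sets. Call $C$ **closed** if $y\in C(Y)$ whenever $Y_k\to Y$ in the Hausdorff metric, $y^k\in C(Y_k)$ and $y^k\to y$. Anonymity is not assumed.

**Theorem 5** *Let $C$ be closed, and let it be consistent and normalized on finite problems. Then there is a continuous, strictly increasing $v:\mathbb R\to\mathbb R$ such that, for every nonempty compact $Y$, all minimizers of $\sum_q v(y_q)$ over $Y$ belong to $C(Y)$.*

**Proof:**
Take $u$ from Theorem 2. All intervals below are compact and nondegenerate, and we write $\Delta_i[a,b]=u_i(b)-u_i(a)>0$. We first show that for $i\ne j$, $x\in\mathbb R$ and $a<b$ there is $\delta>0$ with
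$$\Delta_i[x-\delta,x+\delta]<\Delta_j[a,b].\tag{7}$$
Suppose not, and let $i<j$, the other case being symmetric. Then for all $\delta>0$ the vector $(x-\delta,b)$ is optimal for $C_u$, and hence for $C$, in $\{(x-\delta,b),(x+\delta,a)\}$. By closedness $(x,b)$ is optimal in $\{(x,b),(x,a)\}$. Consistency gives $b\in C(\{a,b\})$, contrary to normalization.

Let $J,J'$ be intervals. Covering $J$ by finitely many intervals as in (7) shows that $\Delta_iJ$ is at most an integer multiple of $\Delta_jJ'$. Applying this twice removes the condition $i\ne j$. Shift each $u_i$ and multiply all of them by a common positive factor so that $u_i(0)=0$ and $u_1(1)=1$. Then $v_i=\operatorname{st}\circ u_i$ is real-valued and strictly increasing. It is continuous by (7), since $v_j$ has arbitrarily small increments on suitable intervals.

Let $i<j<l$. By Definition 3, the differences $\Delta_iJ-\Delta_lJ'$ and $\Delta_jJ-\Delta_lJ'$ have the same sign. Suppose that the increments of $v_i$ and $v_j$ on $J$ are different and both less than $v_l(1)$. By continuity some $v_l(t)$ lies strictly between them, and $J'=[0,t]$ gives a contradiction. Subdividing an arbitrary interval into short ones now shows that all $v_i$ are the same function $v$.

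Finally, let $y$ minimize $\sum_q v(y_q)$ over a compact set $Y$. Choose finite sets $Y'_k\subseteq Y$ converging to $Y$, and put
$$y^k=y-(1/k,\dots,1/k),\qquad Y_k=Y'_k\cup\{y^k\}.$$
The vector $y^k$ is the unique minimizer of the standard part of $u_{[Q]}$ over $Y_k$. Hence $y^k\in C_u(Y_k)\subseteq C(Y_k)$, and closedness gives $y\in C(Y)$. □

Table 2 collects these results. The value sets are those of the respective statements.

| Further properties of $C$ | $C$ must contain |
|---|---|
| none | a strict additive scalarization |
| anonymous | a symmetric additive scalarization |
| anonymous, regular | Lex-MO |
| anonymous, ordinal | Lex-MO or Lex-min |
| independent of origins | a lexicographic minimum or a minimizer of the sum |
| independent of origins and units | a lexicographic minimum |
| closed on compact sets | all minimizers of a continuous $\sum_q v(y_q)$ |

Table 2: Unavoidable Solutions for a Consistent, Normalized Concept

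## 6 Conclusions

Consistency asks only that a decision survive a partial review, and it allows large and irregular sets of optimal solutions. We have shown that an additive rule is nevertheless always among the behaviours it accepts. The proof needs arbitrarily many criteria, and Example 4 shows that this cannot be avoided. It also needs nonconvex problems. We leave open whether a comparable statement holds for set-valued, Pareto optimal concepts defined only on convex sets.

A decision maker who wants a normalized concept to be consistent on all finite problems can draw the following conclusions:

- Any requirement that can be met in this way can be met by minimizing an additive function with values in an ordered field.
- If the criteria are treated alike and the worst one is to be minimized, no Lex-MO solution can ever be ruled out.
- If the origins of the objectives are irrelevant, the compromise cannot be the only optimal vector of $\{(0,100),(51,51),(100,0)\}$. If the values are real and the units are irrelevant too, this remains true with $(1,1)$ in place of $(51,51)$.

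## References

[1] C. d'Aspremont and L. Gevers. Equity and the informational basis of collective choice. *Review of Economic Studies*, 44:199–209, 1977.

[2] B. Bollobás, P. Smith, and A. Uzzell. Monotone cellular automata in a random environment. *Combinatorics, Probability and Computing*, 24:687–722, 2015.

[3] M. Ehrgott. A characterization of lexicographic max-ordering solutions. Fachbereich Mathematik, Universität Kaiserslautern.

[4] P. Erdős. On a problem in graph theory. *Mathematical Gazette*, 47:220–223, 1963.

[5] P. Erdős and L. Lovász. Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*, pages 609–627. North-Holland, 1975.

[6] T. Lensberg. Stability and collective rationality. *Econometrica*, 55:935–961, 1987.

[7] T. Lensberg. Stability and the Nash solution. *Journal of Economic Theory*, 45:330–341, 1988.

[8] F. Lindner. Finite numbers of initial ideals in non-Noetherian polynomial rings. arXiv:1708.07680, 2017.

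[9] J. Nešetřil, H.J. Prömel, V. Rödl, and B. Voigt. Canonizing ordering theorems for Hales Jewett structures. *Journal of Combinatorial Theory, Series A*, 40:394–408, 1985.

[10] H. Norde, J. Potters, H. Reijnierse, and D. Vermeulen. Equilibrium selection and consistency. *Games and Economic Behavior*, 12:219–225, 1996.

[11] H. Peters and D. Vermeulen. WPO, COV and IIA bargaining solutions for non-convex bargaining problems. *International Journal of Game Theory*, 41:851–884, 2012.

[12] M. Pivato. Additive representation of separable preferences over infinite products. *Theory and Decision*, 77:31–83, 2014.

[13] R. Serrano and K.-I. Shimomura. Beyond Nash bargaining theory: The Nash set. *Journal of Economic Theory*, 83:286–307, 1998.

[14] W. Thomson. Consistent extensions. *Mathematical Social Sciences*, 28:35–49, 1994.
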